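\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Observability on lattice points for non-negative solutions of heat equations: a proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the lattice observability inequalities of M.~Wang, C.~Zhang and L.~Zhang for non-negative $L^2$ solutions of heat equations in $\R^d$. For the free equation, the convexity of the exponential function yields the inequality with the constant $e^{d/(8t)}$ in place of $36^de^{2d/t}$. Real potentials that are uniformly locally in $L^p$, $p>\max\{1,d/2\}$, are treated by comparison. As an application, an explicit impulse control on the lattice steers the free equation to a non-negative state.
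\end{abstract}

\end{frontmatter}

\section{Introduction}

This note returns to the observability inequalities obtained in \cite{WZZ} for the heat equation in $\R^d$ ($d\geq1$)
\begin{equation}\label{heat}
\begin{cases}
\partial_t u=\Delta u, \quad (t,x)\in\R^+\times\R^d;\\
u(0,\cdot)=u_0\in L^2(\R^d).
\end{cases}
\end{equation}
By \cite{EV,WWZZ}, the measurable sets from which \eqref{heat} can be observed in the usual $L^2$ sense are exactly the thick sets. The lattices $E_N:=\Z^d/N$, $N>0$, have measure zero and are not among them. An approximate inequality nevertheless follows from \cite[Theorem 1.2]{WWZ}: given $\varepsilon\in(0,1)$, once $N^2t$ is large enough in terms of $d$ and $\varepsilon$, every solution obeys
\begin{equation}\label{approx}
\int_{\R^d}|u(t,x)|^2\dd x\leq 2N^{-d}\sum_{n\in\Z^d}\big|u(t,\tfrac nN)\big|^2+\varepsilon\int_{\R^d}|u_0(x)|^2\dd x .
\end{equation}

M.~Wang, C.~Zhang and L.~Zhang \cite{WZZ} asked whether the last term is needed, and for which data it can be dropped. Their answer is the following theorem, which we state with a smaller constant.

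\begin{theorem}\label{thm-free}
\begin{description}
\item[(i)] For all $T,N>0$, some solution of \eqref{heat} has $u(T,\cdot)=0$ on $E_N$ and $u(T,\cdot)\not\equiv0$. Hence \eqref{approx} is false without its last term, whatever constant multiplies the sum.
\item[(ii)] If $u_0\geq0$ or $u_0\leq0$, then the solution of \eqref{heat} satisfies
\begin{equation}\label{obs}
\int_{\R^d}u^2(t,x)\dd x\leq e^{\frac{d}{8t}}\sum_{n\in\Z^d}u^2(t,n),\qquad t>0.
\end{equation}
\end{description}
\end{theorem}

We comment first on the constant and then on the proof. In \cite[Theorem 1.1]{WZZ} the constant is $36^de^{2d/t}$.\footnote{The lattice is written $\mathbb N^d$ in \cite{WZZ}. The proofs there show that $\Z^d$ is meant.} The one in \eqref{obs} is the smallest of the form $Ae^{\beta/t}$ that is valid for all $t>0$ (Remark \ref{rem-sharp}). By scaling, \eqref{obs} holds on $E_N$ with the constant $N^{-d}e^{d/(8N^2t)}$.

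The proof in \cite{WZZ}, the only earlier one known to us, bounds the supremum of a Gaussian over a cube by the sum of its values at $3^d$ lattice points. This takes three lemmas, with cases according to the position of the center of the Gaussian and the size of each of its coordinates. The overlaps of the cubes must then be counted. We keep from \cite{WZZ} the plan of integrating a kernel inequality against $u_0$, but we compare the Gaussian with its \emph{piecewise multilinear interpolant}. That comparison is a single use of the convexity of the exponential in one variable. The interpolation weights have sum one and integral one, so nothing remains to be counted.

Next, consider the equation with a potential $V:\R^d\to\R$,
\begin{equation}\label{heat-V}
\begin{cases}
\partial_t u=(\Delta+V(x))u, \quad (t,x)\in\R^+\times\R^d;\\
u(0,\cdot)=u_0\in L^2(\R^d).
\end{cases}
\end{equation}
For $1\leq p<\infty$, write $V\in L^p_{U,loc}(\R^d)$ when
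$$
\|V\|_{L^p_{U,loc}}:=\sup_{x\in\R^d}\Big(\int_{|x-y|\leq1}|V(y)|^p\dd y\Big)^{1/p}<\infty .
$$
For $p>\max\{1,d/2\}$ the solution has its usual meaning: $\Delta+V$ is defined by its quadratic form on $H^1(\R^d)$, and $u(t,\cdot)$, $t>0$, is the continuous representative of $e^{t(\Delta+V)}u_0$ (see \cite[Section B.3]{Simon}). The second result that we reprove is \cite[Theorem 1.2]{WZZ}.

\begin{theorem}\label{thm-V}
For each real $V\in L^p_{U,loc}(\R^d)$ with $p>\max\{1,d/2\}$, there is $C=C(d,V)>0$ such that every solution of \eqref{heat-V} with $u_0\geq0$ or $u_0\leq0$ satisfies
$$
\int_{\R^d}u^2(t,x)\dd x\leq e^{C(1+t+\frac1t)}\sum_{n\in\Z^d}u^2(t,n),\qquad t>0.
$$
\end{theorem}

Both theorems are proved in Section 2, without using any result of \cite{WZZ}. In Section 3 the same kernel inequality gives a formula for a control whose existence was shown in \cite{WZZ} by a variational method.

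\section{Proofs of the main results}

Throughout, $\|\cdot\|$ is the norm of $L^2(\R^d)$ and
$$
G_t(x):=(4\pi t)^{-d/2}e^{-\frac{x\cdot x}{4t}},\qquad
\Lambda(x):=\prod_{j=1}^d\max\{1-|x_j|,0\}.
$$
The solution of \eqref{heat} is $u(t,\cdot)=G_t*u_0$, and the tent function $\Lambda\geq0$ satisfies
\begin{equation}\label{tent}
\sum_{n\in\Z^d}\Lambda(x-n)=1\quad(x\in\R^d),\qquad \int_{\R^d}\Lambda(x)\dd x=1 .
\end{equation}

\begin{lemma}\label{lem-key}
For all $t>0$ and $x,y\in\R^d$,
\begin{equation}\label{key}
G_t(x-y)\leq e^{\frac{d}{16t}}\sum_{n\in\Z^d}\Lambda(x-n)\,G_t(n-y).
\end{equation}
\end{lemma}

\begin{proof}
Both sides are products over the coordinates, so let $d=1$. After shifting $x$ and $y$ by the same integer, $0\leq x\leq1$. Since
$$
(1-x)y^2+x(1-y)^2=(x-y)^2+x(1-x)\leq(x-y)^2+\tfrac14,
$$
the convexity of the exponential gives
$$
(1-x)\,e^{-\frac{y^2}{4t}}+x\,e^{-\frac{(1-y)^2}{4t}}\geq e^{-\frac1{16t}}\,e^{-\frac{(x-y)^2}{4t}},
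$$
which is \eqref{key}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-free} (ii)}]
Replacing $u$ by $-u$ if necessary, let $u_0\geq0$. Integrate \eqref{key} against $u_0(y)\dd y$ to get
\begin{equation}\label{pointwise}
0\leq u(t,x)\leq e^{\frac{d}{16t}}\sum_{n\in\Z^d}\Lambda(x-n)\,u(t,n).
\end{equation}
The weights $\Lambda(x-n)$ add up to one, so by the Cauchy--Schwarz inequality
$$
u^2(t,x)\leq e^{\frac{d}{8t}}\sum_{n\in\Z^d}\Lambda(x-n)\,u^2(t,n).
$$
Each weight has integral one, so integration in $x$ gives \eqref{obs}.
\end{proof}

\begin{remark}
The two facts behind \eqref{pointwise} are classical. For a positive solution, $\log u(t,x)+|x|^2/(4t)$ is convex in $x$; this is the Euclidean case of Hamilton's matrix Harnack estimate \cite{Hamilton} (see also \cite{HT}). And a convex function lies below its multilinear interpolant, as in the Hermite--Hadamard inequality. Lemma \ref{lem-key} combines the two for a single Gaussian.
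\end{remark}

\begin{remark}\label{rem-sharp}
Take $u_0=G_\sigma(\cdot-x_0)$ with $x_0=(\frac12,\dots,\frac12)$, so that $u(t,\cdot)=G_{t+\sigma}(\cdot-x_0)$, and let $\sigma\to0$. Any constant that can replace $e^{d/(8t)}$ in \eqref{obs} is then seen to be at least
$$
R(t):=\Big(\frac1{\sqrt{2\pi t}}\sum_{k\in\Z}e^{-\frac{(k-1/2)^2}{2t}}\Big)^{-d}.
$$
As $t\to\infty$, the bracket is a Riemann sum of a Gaussian density and $R(t)\to1$. As $t\to0$, the terms $k=0,1$ dominate and $R(t)\sim(\pi t/2)^{d/2}e^{d/(8t)}$. So a constant $Ae^{\beta/t}$ valid for all $t>0$ has $A\geq1$ and $\beta\geq d/8$.
\end{remark}

For part (i) we use the example of \cite{WZZ}, a Gaussian times a sine. Writing it as a complex translate of the heat kernel avoids the Fourier computation and covers all dimensions at once.

\begin{proof}[\textbf{Proof of Theorem \ref{thm-free} (i)}]
The identity $\partial_tG_t=\Delta G_t$ holds for complex arguments too. Hence, with $e_1=(1,0,\dots,0)$,
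$$
u(t,x):=\operatorname{Im}G_{t+1}\big(x-2\pi iN(T+1)e_1\big)
$$
solves the heat equation. It has Gaussian decay in $x$, locally uniformly in $t\geq0$, so it is a solution of \eqref{heat}. Expanding the square,
$$
u(T,x)=e^{\pi^2N^2(T+1)}\,G_{T+1}(x)\sin(\pi Nx_1),
$$
which vanishes on $E_N$ but not identically.
\end{proof}

We turn to potentials.

\begin{definition}
A potential $V$ \emph{admits a Gaussian comparison} if there are constants $c\geq0$ and $0<a\leq b$ such that every solution of \eqref{heat-V} with $u_0\geq0$ satisfies, for all $t>0$ and $x\in\R^d$,
\begin{equation}\label{compare}
e^{-c(1+t)}(G_{at}*u_0)(x)\leq u(t,x)\leq e^{c(1+t)}(G_{bt}*u_0)(x).
\end{equation}
\end{definition}

Two-sided Gaussian bounds on the kernel of $e^{t(\Delta+V)}$, integrated against $u_0$, give \eqref{compare}. The next statement therefore contains \cite[Theorem 2.2]{WZZ}.

\begin{theorem}\label{thm-transfer}
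If $V$ admits a Gaussian comparison and $u_0\geq0$, then the solution of \eqref{heat-V} satisfies
$$
\|u(t,\cdot)\|^2\leq e^{4c(1+t)+\frac{d}{8at}}\sum_{n\in\Z^d}u^2(t,n),\qquad t>0.
$$
\end{theorem}

\begin{proof}
The free heat flow does not increase the $L^2$ norm. So the upper bound in \eqref{compare} and the inequality \eqref{obs} at time $at$ give
$$
e^{-2c(1+t)}\|u(t,\cdot)\|^2\leq\|G_{bt}*u_0\|^2\leq\|G_{at}*u_0\|^2\leq e^{\frac{d}{8at}}\sum_{n\in\Z^d}(G_{at}*u_0)^2(n).
$$
Now use the lower bound in \eqref{compare} at $x=n$.
\end{proof}

For the potentials of Theorem \ref{thm-V}, the Gaussian kernel bounds are quoted in \cite{WZZ} from \cite[Theorem B.7.1]{Simon}. With the same citation, our proof would end here. To keep the note self-contained, we prove \eqref{compare} directly. The method is not ours: it is the known estimate of the perturbation series through Gaussian bridges, for which see \cite[Lemma 1.2 and Proposition 4.2]{BDS} and the earlier work cited there.

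\begin{lemma}\label{lem-compare}
Every real $V\in L^p_{U,loc}(\R^d)$ with $p>\max\{1,d/2\}$ admits a Gaussian comparison with $a=b=1$.
\end{lemma}

\begin{proof}
Let $\alpha:=\frac d{2p}<1$ and $M\geq\|V\|_{L^p_{U,loc}}$. For $0<r\leq1$ we have $G_r\leq r^{-d/2}G_1$. Jensen's inequality and a summation over unit cubes then give
$$
G_r*|V|\leq\big(r^{-d/2}\,G_1*|V|^p\big)^{1/p}\leq C_1Mr^{-\alpha},\qquad C_1=C_1(d,p).
$$
For $0<s<t$, completing the square in $z$ gives
$$
G_{t-s}(x-z)\,G_s(z-y)=G_t(x-y)\,G_{\frac{s(t-s)}t}\Big(\frac{sx+(t-s)y}t-z\Big).
$$
Let $u_0\geq0$, and put $w(t):=G_t*u_0$ and $(Sf)(t):=\int_0^tG_{t-s}*(Vf(s))\dd s$. If $|f(s)|\leq w(s)$ for $0<s<t\leq1$, the last two displays yield
$$
|(Sf)(t)|\leq C_1M\,w(t)\int_0^t\Big(\frac{s(t-s)}t\Big)^{-\alpha}\dd s=C_2Mt^{1-\alpha}\,w(t),\qquad C_2=C_2(d,p).
$$
Fix $t_0\in(0,1]$ with $C_2Mt_0^{1-\alpha}\leq\frac13$. By induction, $|S^kw|\leq3^{-k}w$ for $t\leq t_0$.

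Suppose that $V$ is bounded. Iterating Duhamel's formula gives $u=\sum_{k\geq0}S^kw$, so $\frac12w\leq u\leq\frac32w$ for $t\leq t_0$. For arbitrary $t$, apply this on $m=\lceil t/t_0\rceil\leq(1+t)/t_0$ equal time steps to get $2^{-m}w(t)\leq u(t)\leq2^mw(t)$. Thus \eqref{compare} holds with $c=(\ln2)/t_0$.

For general $V$, the same $c$ serves for all the truncations $V_j:=V\mathbf 1_{\{|V|\leq j\}}$. Choose $q$ with $\max\{1,d/2\}<q<p$. By the H\"older and Sobolev inequalities on unit cubes,
$$
\int_{\R^d}|V-V_j|\,|f|^2\dd x\leq C_3\|V-V_j\|_{L^q_{U,loc}}\|f\|_{H^1}^2\leq C_3M^{p/q}j^{1-p/q}\|f\|_{H^1}^2 .
$$
So the forms of $-\Delta-V_j$ have a common lower bound and converge in norm on $H^1(\R^d)$ to the closed form of $-\Delta-V$. Such convergence implies norm convergence of the resolvents, and hence of the semigroups at each $t>0$ \cite[Theorems VIII.25(c) and VIII.20]{RS}. Therefore \eqref{compare} holds for $V$ almost everywhere, and everywhere by continuity.
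\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-V}}]
Apply Lemma \ref{lem-compare} and Theorem \ref{thm-transfer} to $u$ or $-u$, and take $C=\max\{4c,d/8\}$.
\end{proof}

\section{An application to controllability}

Let $0<\tau<T$, $y_0\in L^2(\R^d)$ and $v=(v_n)\in\ell^2(\Z^d)$, with $y_0$ and $v$ real. The heat equation with an impulse on the lattice at time $\tau$ reads
\begin{equation}\label{control}
\begin{cases}
\partial_ty=\Delta y\quad\text{in }\big((0,T)\setminus\{\tau\}\big)\times\R^d,\\
y(\tau)=y(\tau^-)+\sum_{n\in\Z^d}v_n\delta_n,\\
y(0)=y_0,
\end{cases}
\end{equation}
where $\delta_n$ is the Dirac mass at $n$. Its well-posedness is treated in \cite{WWZ}, and its final state is
\begin{equation}\label{final}
y(T,x)=(G_T*y_0)(x)+\sum_{n\in\Z^d}v_nG_{T-\tau}(x-n).
\end{equation}
By \cite[Theorem 3.1]{WZZ}, some control of norm at most $Ce^{C/(T-\tau)}\|y_0\|$ makes $y(T,\cdot)$ non-negative. It is found there by minimizing penalized functionals and passing to a weak limit. For the related problem with distributed controls in a bounded domain, see \cite{LB} and the direct argument in \cite[Section 4]{LBS}. Lemma \ref{lem-key} lets us write a control down.

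\begin{theorem}
Let $0<\tau<T$ and let $y_0\in L^2(\R^d)$ be real. Put $s:=T-\tau$, $g:=\max\{-G_\tau*y_0,0\}$ and
$$
v_n:=e^{\frac d{16s}}\int_{\R^d}\Lambda(z-n)\,g(z)\dd z\geq0,\qquad n\in\Z^d.
$$
Then $\|v\|_{\ell^2}\leq e^{\frac{d}{16s}}\|y_0\|$, and the solution of \eqref{control} satisfies $y(T,x)\geq0$ for every $x\in\R^d$.
\end{theorem}

\begin{proof}
By \eqref{tent} and the Cauchy--Schwarz inequality,
$$
\sum_{n\in\Z^d}v_n^2\leq e^{\frac d{8s}}\sum_{n\in\Z^d}\int_{\R^d}\Lambda(z-n)\,g^2(z)\dd z=e^{\frac d{8s}}\|g\|^2\leq e^{\frac d{8s}}\|y_0\|^2 .
$$
Write \eqref{key} with $(s,z,x)$ in place of $(t,x,y)$ and integrate against $g(z)\dd z$. As $G_s$ is even, this gives $(G_s*g)(x)\leq\sum_nv_nG_s(x-n)$. Hence, by \eqref{final},
\[
y(T,\cdot)\geq G_s*(G_\tau*y_0+g)\geq0. \qedhere
\]
\end{proof}

\end{document}
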